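# How Far from Zero Sum Are Purified Equilibria Stable? A Threshold in Large Gaussian Games

Claude

*Autonomous unpublished manuscript*

We study smoothed fictitious play with vanishing payoff heterogeneity in $n\times n$ games whose cells are independent Gaussian pairs with correlation $-\rho$. If $\rho\in(0,1)$ is fixed and the payoff shocks are i.i.d. with a positive log-concave density, then with probability tending to one *every* Nash equilibrium is unstable. For logit shocks we locate the transition to the stable zero-sum case up to a logarithmic factor. It occurs when the non-zero-sum part of the payoffs has relative size $1/n$. *Journal of Economic Literature* Classification Numbers: C72, C73.

## 1. INTRODUCTION

This paper asks how far a game can be from zero sum before learning ceases to support any of its equilibria. The question comes from Ellison and Fudenberg [6], who study fictitious play in two populations with slightly heterogeneous payoffs. They prove that totally mixed equilibria of $3\times3$ zero-sum games are generically stable, and that nearby games inherit this property. In their simulations, about 70% of the games whose only equilibrium is totally mixed are stable. They interpret this as a tolerance for moderate departures from zero sum, and they leave open how the extra room for cycling in larger games affects it.

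We measure that tolerance. Player 1's payoff matrix $A$ has independent standard normal entries. Player 2's is $-\rho A$ plus $\delta$ times an independent matrix of the same kind, where $\rho^2+\delta^2=1$. The game is competitive when $\rho>0$, and $\delta$ is its distance from zero sum. As in [6], stability refers to the limit of small heterogeneity in a given game. With probability tending to one as $n\to\infty$:

1. If $\rho\in(0,1)$ is fixed, no equilibrium is stable, whatever its support. This holds for i.i.d. shocks with any positive log-concave density, including normal and logit shocks (Proposition 2).
2. With logit shocks, the same is true whenever $\rho$ is bounded away from zero and $n\delta\to\infty$ (Proposition 3).
3. With logit shocks and $\delta\le n^{-1}(\log n)^{-5}$, the equilibrium is unique and stable (Proposition 4).

An equilibrium is stable only if a certain matrix has real eigenvalues. We show that a game in which they are real can be altered slightly, in many different ways, so that the equilibrium survives but two neighboring eigenvalues merge and become complex. The altered games are together far more likely than the original ones. The gain is large enough to be summed over all equilibria.

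The closest results on learning are those of Hofbauer and Hopkins [12] and Hofbauer and Sandholm [13], who prove global stability in zero-sum games of any size. The converses in [12] and in So and Ma [18] choose a destabilizing smoothing after the game is given. Here the smoothing is fixed first. Galla [8], Galla and Farmer [9], and Pangallo, Heinrich, and Farmer [16] argue that learning typically fails to converge in large competitive games, using methods of statistical physics, best-reply cycles, and simulation. We prove a version of that thesis in the small-noise limit.

Rinott and Scarsini [17] show that negative correlation eliminates pure equilibria. The difficulty lies with the mixed ones, whose expected number is exponential in $n$. See Berg and Weigt [3] for a physics calculation of that number, and McLennan and Berg [15] for independent payoffs.

From random matrix theory we borrow the Schur Jacobian used by Edelman [5]. Forrester and Nagao's [7] formula for nearly symmetric Gaussian matrices already displays the scale $1/n$, and Akemann, Phillips, and Sommers [1] solve the corresponding ensemble of correlated products. Those calculations depend on orthogonal invariance. Our matrices lack it, because they are weighted by the equilibrium itself.

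## 2. THE MODEL

Player 1 receives $A_{ij}$ and player 2 receives $-B_{ij}$, for $1\le i,j\le n$. The pairs $(A_{ij},B_{ij})$ are independent, jointly normal, and standardized, with correlation $\rho=\rho_n$. Throughout, $0<\rho_0\le\rho<1$ for a constant $\rho_0$, and $\delta=\sqrt{1-\rho^2}$. Almost surely every equilibrium is regular: the two supports have the same *size* $k$, unused strategies are strictly inferior, and the indifference equations are nonsingular. We put $d=k-1$.

An agent who uses strategy $i$ receives an additional payoff $\varepsilon\theta_i$. The $\theta_i$ are i.i.d., with distribution function $F$ and a positive log-concave density $f$. Let $\Psi_i(p)$ be the probability that $i$ maximizes $p_i+\theta_i$. Beliefs follow the dynamics of [6],

$$\dot x=\Psi(Ay/\varepsilon)-x,\qquad \dot y=\Psi(-B^{T}x/\varepsilon)-y .$$

A *purifying sequence* for an equilibrium consists of rest points converging to it as $\varepsilon\to0$. We call the equilibrium *stable* if every such sequence is eventually asymptotically stable, and *unstable* if every such sequence is eventually linearly unstable.

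The derivative of $\Psi$ is

$$\Lambda=\sum_{i<j}h_{ij}(e_i-e_j)(e_i-e_j)^T,\qquad h_{ij}=\int f(z-p_i)f(z-p_j)\prod_{l\ne i,j}F(z-p_l)\,dz .$$

With $k$ strategies, $\Psi$ is a diffeomorphism from payoff vectors modulo constants onto the interior of the simplex [13]. We may therefore write $\Lambda(x)$ for the derivative at the point where the choice probabilities are $x$. For logit (extreme value) shocks, $\Lambda(x)=\operatorname{diag}(x)-xx^T$.

Given an equilibrium $(x,y)$, restrict $A,B,x,y$ to its supports. Its *test matrix* is $\Lambda(x)A\Lambda(y)B^T$, acting on the $d$-dimensional space $\mathbf 1^\perp$. The equilibrium *passes* if this matrix has $d$ distinct positive eigenvalues. The following extends Proposition 3 of [6] to arbitrary supports.

**PROPOSITION 1.** *A regular equilibrium has a purifying sequence. It is stable if it passes, and unstable if its test matrix has an eigenvalue outside $[0,\infty)$.*

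*Proof.* A regular equilibrium has nonzero fixed point index. The graphs of the smoothed best replies approach the graph of the best reply correspondence, so there are rest points converging to the equilibrium (compare [10, 11]).

The eigenvalues of the linearized dynamics are $-1\pm i\sqrt\mu/\varepsilon$. Here $\mu$ runs over the eigenvalues on $\mathbf 1^\perp$ of $\Lambda_1^\varepsilon A\Lambda_2^\varepsilon B^T$, formed with all $n$ strategies. Along a purifying sequence, the weights $h_{ij}$ within each support converge to those of $\Lambda(x)$ and $\Lambda(y)$. By Lemma 4 in the Appendix, the other weights are $O(e^{-c/\varepsilon})$. Thus $d$ of the $\mu$'s converge to the eigenvalues of the test matrix, which gives the instability claim.

If the equilibrium passes, these $d$ eigenvalues are eventually real and positive, because their limits are simple. The full matrix is within $O(e^{-c/\varepsilon})$ of a matrix of rank $d$. By Weyl's inequality for products of eigenvalues and singular values, the remaining $\mu$'s are exponentially small. Hence the real parts of all eigenvalues of the dynamics tend to $-1$. ∎

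## 3. TWO TOOLS

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the sum of singular values. The standard normal density and distribution function are $\phi$ and $\Phi$. The standard Gaussian and spherical concentration bounds that we use can be found in [19].

### 3.1. Counting Equilibria

For an equilibrium of size $k$, restricted to its supports, put

$$u=\frac{x}{|x|},\quad w=\frac{y}{|y|},\quad s=\mathbf 1^Tu,\quad s'=\mathbf 1^Tw,$$
$$\alpha=u^TAw,\quad \beta=-u^TBw,\quad \tau=\frac{\alpha+\beta}{\delta}.$$

Note that $1\le s,s'\le\sqrt k$. Call the equilibrium *admissible* if $\alpha,\beta\ge-\kappa$.

The value of an $n\times n$ standard Gaussian zero-sum game has mean zero by symmetry, and Cosson and Massoulié [4] prove that its standard deviation is $O(1/n)$. Equilibrium payoffs are at least the maxmin values, and $|x||y|\ge1/n$. So all equilibria are admissible with probability $1-O(\kappa^{-2})$.

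It therefore suffices to treat admissible equilibria for each fixed $\kappa$. These satisfy $|\alpha|,|\beta|\le\kappa+\delta|\tau|$. From now on $c$ and $C$ denote positive constants that depend only on $\kappa,\rho_0,f$ and may change from line to line.

Complete $u$ and $w$ to orthonormal bases $(u,U_u)$ and $(w,U_w)$, and define

$$a=U_u^T\mathbf 1/s,\quad b=U_w^T\mathbf 1/s',\quad P=kU_u^T\Lambda(x)U_u,\quad Q=kU_w^T\Lambda(y)U_w .$$

Then $|a|^2=k/s^2-1$, and similarly for $b$. Conditional on the indifference equations, the payoff blocks in these bases are

$$A=\begin{pmatrix}\alpha&-\rho\beta b^T+\delta g^T\\ \alpha a&X_0\end{pmatrix},\qquad B=\begin{pmatrix}-\beta&-\beta b^T\\ \rho\alpha a+\delta g'&Y_0\end{pmatrix}.\tag{1}$$

Here $X_0,Y_0$ are standard Gaussian $d\times d$ matrices with entrywise correlation $\rho$. The standard Gaussian vectors $g,g'$ are independent of them and of each other. Set

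$$X=X_0+a(\rho\beta b-\delta g)^T,\qquad Y=Y_0-(\rho\alpha a+\delta g')b^T,$$
$$D=\frac{|\det X\det Y|}{d!},\qquad m(v)=\binom nk2^{-k}e^{-kv^2/2}\Phi(v)^{n-k}.$$

**LEMMA 1.** *The test matrix has the eigenvalues of $k^{-2}PXQY^T$. For any property $\mathcal A$ of an equilibrium and its payoff blocks, the expected number of admissible equilibria of size $k$ with that property is at most*

$$N_k(\mathcal A):=C\sqrt k\;E_{u,w}\iint m(\alpha/s)\,m(\beta/s')\,e^{-c\tau^2}\,E[D;\mathcal A]\,d\alpha\,d\tau .\tag{2}$$

*Here $u,w$ are independent and uniform on the positive part of the unit sphere, and the integral is over $\alpha,\beta\ge-\kappa$. Moreover $ED^2\le C(k(1+|\tau|))^C$, and $ED\le C(1+\tau^2)$ when $s,s'\ge c\sqrt k$.*

The derivation is in the Appendix. Since $(X,Y)$ has a density, test matrices almost surely have distinct nonzero eigenvalues. By Proposition 1, an equilibrium that does not pass is then unstable.

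We need three facts about $u$:

$$Es^{-k}\le (C/\sqrt k)^k,\qquad E\prod_i(\sqrt k\,u_i)^{-1/2}\le C^k,\qquad Ee^{C|s-s'|}=O(1).\tag{3}$$

The first follows from writing $\int_{z>0}e^{-\mathbf 1^Tz}dz=1$ in polar coordinates. For the second, write $u_i=|z_i|/|z|$ with $z$ standard Gaussian, and use the independence of $u$ and $|z|$ together with $E|z|^{-k/2}\ge k^{-k/4}$. The third is concentration on the sphere, since the sum of the absolute coordinates is $\sqrt k$-Lipschitz.

Write $N_k$ for (2) with no restriction imposed, and let $\pi_k=2^{-n}\binom nk$.

**LEMMA 2.** *There is a constant $c_1>0$ for which the following hold when $n$ is large.*

(a) *$N_k\le C^k$. For fixed $k$, $N_k\to0$ as $n\to\infty$.*

(b) *If $k\le c_1n$ and $\delta\le k^{-1/5}$, then $N_k\le e^{-cn}+(Ck^{-1/5})^k$.*

(c) *If $k>c_1n$, then*

$$N_k(\mathcal A)\le e^{-n}+C\pi_ke^{C\delta^2n}\,E_{u,w}\iint 1_{\{s,s'\ge c\sqrt k\}}\,e^{C|s-s'|-c\tau^2}E[D;\mathcal A]\,d\alpha\,d\tau .$$

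*Proof.* (a) The inequality $\phi(v)\le(1+v_+)(1-\Phi(v))$ gives

$$m(v)\le C^k(1+v_+)^kq(v),\qquad q(v)=\binom nk(1-\Phi(v))^k\Phi(v)^{n-k}\le1 .$$

For $v=\alpha/s$ we have $1+v_+\le(\sqrt k+\kappa+|\tau|)/s$. By (3),

$$N_k\le C^k\int(1+|\tau|/\sqrt k)^{2k}(1+|\tau|)^Ce^{-c\tau^2}d\tau\le C^k.\tag{4}$$

For fixed $k$, $q\to0$ uniformly on bounded sets. Dominated convergence gives $N_k\to0$.

(b) Where $v\le1$, we have $q(v)\le\binom nk\Phi(1)^{n-k}$. This region contributes at most $e^{-cn}$ if $c_1$ is small. Where $v>1$,

$$1+v\le 2(\kappa+\delta|\tau|)/s\le Ck^{-1/5}(\sqrt k+|\tau|)/s ,$$

which improves (4) by the factor $(Ck^{-1/5})^k$.

(c) We have $m\le2^n$, and (3) gives $\Pr(s\le c\sqrt k)\le(Cc)^k$. For small $c$, the region where $\min(s,s')<c\sqrt k$ thus contributes at most $e^{-n}$. Elsewhere use $\Phi(v)\le\frac12e^{v\sqrt{2/\pi}}$, which follows from log-concavity. Since

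$$\frac\alpha s+\frac\beta{s'}=\frac{\delta\tau}{s'}+\frac{\alpha(s'-s)}{ss'},$$

we obtain $m(\alpha/s)m(\beta/s')\le\pi_k^2\exp(C\delta\sqrt n|\tau|+C|s-s'|)$. Complete the square in $\tau$ and use $\sqrt n\,\pi_k\le C$. ∎

### 3.2. Merging Eigenvalues

List the eigenvalues of a real $d\times d$ matrix $M$ by decreasing modulus. By a *pair* we mean one of the index sets $\{1,2\},\{3,4\},\dots$. A set $Z$ of pairs divides the indices into *blocks*, namely the members of $Z$ and the remaining singletons.

Suppose the moduli drop strictly from each block to the next. Then $M=OTO^T$, with $O$ orthogonal and $T$ block upper triangular with its blocks in this order. The factor $O$ is unique up to an orthogonal change of basis within each block. On this set of matrices, Lebesgue measure is

$$dM=c_Z\,\mathcal J(T)\,dO\,dT,\qquad \mathcal J(T)=\prod|\lambda-\lambda'|,\tag{5}$$

where $dO$ is Haar measure and the product is over unordered couples of eigenvalues from different blocks. This is the usual Schur Jacobian [5]: each block below the diagonal contributes the determinant of the map $\Omega\mapsto\Omega T_{ii}-T_{jj}\Omega$.

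Let $\mathcal E_Z$ be the set of such matrices whose eigenvalues in $Z$ are nonreal. The sets $\mathcal E_Z$ are disjoint.

**LEMMA 3.** *Let $T$ be as above, with positive eigenvalues. Let $T^*$ be block upper triangular with the same $1\times1$ diagonal blocks. Suppose its $2\times2$ diagonal blocks have the same determinants as those of $T$ but nonreal eigenvalues. Then the blocks of $T^*$ are in the required order, $OT^*O^T\in\mathcal E_Z$, and $\mathcal J(T^*)\ge\mathcal J(T)$.*

*Proof.* Let a block of $T$ have eigenvalues $\lambda\ge\lambda'$, with geometric mean $r$. For $\mu>0$ outside $[\lambda',\lambda]$,

$$|\mu-\lambda||\mu-\lambda'|=\mu^2-\mu(\lambda+\lambda')+r^2\le(\mu-r)^2 .$$

Replacing the pairs one at a time by $(r,r)$ therefore cannot decrease $\mathcal J$. The resulting numbers are the moduli of the eigenvalues of $T^*$, and $|z-z'|\ge\big||z|-|z'|\big|$. ∎

## 4. COMPETITIVE GAMES

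### 4.1. A General Instability Result

**PROPOSITION 2.** *Let the shocks be i.i.d. with a positive log-concave density. Suppose $\rho\ge\rho_0>0$ and $\delta\ge n^{-1/6}$, as eventually holds for any fixed $\rho\in(0,1)$. Then with probability tending to one every Nash equilibrium is unstable.*

*Proof.* We will show that, for any $n$,

$$N_k(\text{pass})\le k^{-ck}\quad\text{if }k\ge C\text{ and }\delta\ge k^{-1/5}.\tag{6}$$

This suffices. Sizes with $\delta<k^{-1/5}$ have $k<n^{5/6}$ and are covered by Lemma 2(b). Hence $\sum_{k\ge k_0}N_k(\text{pass})$ is small when $k_0$ and $n$ are large, and Lemma 2(a) disposes of $k<k_0$.

*Step 1: exceptional equilibria.* Consider the following conditions:

- $|\tau|\le k^{0.5005}$;
- each of $X_0$, $Y_0$, $(Y_0-\rho X_0)/\delta$, $g$, $g'$ has norm $|\cdot|$ at most $2k$;
- each of $D$, $\prod u_i$, $\prod w_i$ is at least $\exp(-k^{1.001}/4)$.

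Their failure contributes at most $k^{Ck}\exp(-ck^{1.001})$ to (2). For the first condition this follows from the integrand in (4). For the second it follows from Gaussian tails and the bound on $ED^2$. For the third, small $D$ is handled by the factor $D$ in (2), and small products by (3) and $s,s'\ge1$.

When the conditions hold and $k$ is large, (1) and Lemma 4 give

$$|A|,\ |B|,\ |B-\rho A|/\delta\le k^{1.001}.\tag{7}$$

They also show that the eigenvalues of the test matrix have moduli at most $k^C$, with product at least $\exp(-k^{1.001})$ in modulus. If the equilibrium passes, the logarithms of all but the smallest $d/10$ eigenvalues therefore lie in an interval of length $Ck^{0.001}$.

*Step 2: rotating player 1's payoffs.* Work with the law (1) weighted by $D$, and condition on $u,w,\alpha,\beta,B$ and $\mathbf 1^TA$. Let the rows of $H$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\bar A=HAH^T$. Since $HAy=0$, we have $HA=\bar AH(I-y\mathbf 1^T)$. Also $\det X$ is a constant multiple of $\det\bar A$. So $\bar A$ has conditional density proportional to

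$$|\det\bar A|\exp\big(-|HA-\rho HB|^2/2\delta^2\big).$$

The test matrix is similar to $M=\bar A\cdot H\Lambda(y)B^T\Lambda(x)H^T$, whose second factor is fixed and invertible. For orthogonal $R$, replacing $M$ by $RM$ multiplies the density by

$$\exp\operatorname{tr}((R-I)K),\qquad K=\rho\delta^{-2}HAB^TH^T .$$

We have $AB^T-BA^T=A(B-\rho A)^T-(B-\rho A)A^T$. So (7) and $\delta\ge k^{-1/5}$ give

$$\|K\|_1\le k^{2.402},\qquad \|K-K^T\|_1\le2k^{2.202}.$$

Suppose the equilibrium passes, and take a Schur basis of $M$. Rotate the plane of pair $i$ through an angle $\vartheta_i$. The density changes by a product of factors

$$\omega_i(\vartheta_i)=\exp\big(\eta_i(\cos\vartheta_i-1)+\eta_i'\sin\vartheta_i\big),$$

where $\sum|\eta_i|\le\|K\|_1$ and $\sum|\eta_i'|\le\|K-K^T\|_1$.

Put $\gamma=k^{-0.99}$. Call pair $i$ *good* if $|\eta_i|\le\frac12k^{1.41}$, $|\eta'_i|\le k^{1.21}$, and the logarithms of its eigenvalues differ by at most $\gamma$. Under the conclusions of Step 1, at least $d/4$ pairs are good.

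Let $\mathcal A_Z$ be the event that the equilibrium passes and every pair in $Z$ is good. We claim that its conditional probability satisfies

$$\Pr(\mathcal A_Z)\le(Ck^{-0.04})^{|Z|}\Pr(\mathcal E_Z).\tag{8}$$

Summing over the at most $2^d$ sets with $|Z|=\lceil d/4\rceil$ and using $N_k\le C^k$ then proves (6).

*Step 3: proof of (8).* In the coordinates (5), rotations of the pairs in $Z$ act on $T$ from the left and preserve $dT$. It is enough to compare the two masses on an orbit that meets $\mathcal A_Z$. By Lemma 3, $\mathcal J$ is at least as large where all pairs in $Z$ are nonreal as anywhere on $\mathcal A_Z$. The rest of the density is a product, so we need only compare masses for a single angle.

Normalize the block to have determinant one. As it rotates, its trace is $2\zeta\cos\varphi$, where $\zeta\ge1$ is constant and $\varphi$ is the angle measured from a suitable origin. Its eigenvalues are nonreal exactly when $|\zeta\cos\varphi|<1$.

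Regard $\omega$ as a function of $\varphi$. Everywhere $|(\log\omega)''|\le k^{1.41}$. On $\mathcal A_Z$ the angle lies in

$$G=\{\varphi:\ 1<\zeta\cos\varphi\le1+\gamma^2,\ \ |(\log\omega)'(\varphi)|\le k^{1.21}\}.$$

Let $\varphi_*=\arccos(1/\zeta)$. For $\varphi\in G$ we have $\cos\varphi-\cos\varphi_*\ge(\varphi_*^2-\varphi^2)/\pi$, so

$$0<\varphi_*-|\varphi|\le\min\{2\gamma,\ \pi\gamma^2/(\zeta\varphi_*)\}.\tag{9}$$

Put $h=k^{-0.72}$ and take any $\varphi\in G$.

Suppose first that $\varphi_*\le h/2$. For $h<t<2h$, both $\varphi+t$ and $\varphi-t$ give nonreal eigenvalues. The bound on the second derivative gives $\omega(\varphi+t)+\omega(\varphi-t)\ge\omega(\varphi)$. The nonreal angles thus have mass at least $h\sup_G\omega$. By (9), $G$ has mass at most $4\gamma\sup_G\omega$.

Suppose instead that $\varphi_*>h/2$. By (9), $G$ lies within $Ck^{-1.26}/\zeta$ of $\pm\varphi_*$. The interval of length $k^{-1.22}/\zeta$ just beyond the endpoint nearer to $\varphi$ gives nonreal eigenvalues. On that interval $\omega\ge c\,\omega(\varphi)$, by the two derivative bounds.

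In both cases the ratio of the masses is at most $Ck^{-0.04}$. ∎

*Remarks.*

1. In a game whose equilibria are all unstable, compactness shows that every rest point is linearly unstable once $\varepsilon$ is small. By the center-stable manifold theorem, beliefs then fail to converge from almost every initial condition. By Proposition 1 of [6], so does play.

2. The sign of the correlation matters. With independent payoffs a strict equilibrium exists with limiting probability $1-1/e$. With a fixed positive correlation one exists with probability tending to one [17].

### 4.2. Nearly Zero-Sum Games

When $\delta$ is very small, one player's payoffs can hardly be moved without moving the other's. We now move both.

**PROPOSITION 3.** *Let the shocks be logit. If $\rho\ge\rho_0>0$ and $n\delta\to\infty$, then with probability tending to one every Nash equilibrium is unstable.*

*Proof.* By (6) and Lemma 2, only the case $k>c_1n$, $\delta<k^{-1/5}$, $s,s'\ge c\sqrt k$ remains. Then $|a|,|b|\le C$.

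Put $W=(X-\rho Y)/\delta$ and $W_0=(X_0-\rho Y_0)/\delta$. The matrices $Y_0,W_0$ are independent standard Gaussians, and

$$W=W_0-ag^T+\rho g'b^T+\rho\,\frac{\beta+\rho\alpha}{\delta}\,ab^T,\qquad \frac{|\beta+\rho\alpha|}\delta\le C(1+|\tau|).\tag{10}$$

Write $\tilde X=P^{1/2}XQ^{1/2}$, and define $\tilde Y,\tilde W$ likewise. The equilibrium passes when $M=\tilde X\tilde Y^T$ has distinct positive eigenvalues $\lambda_1>\dots>\lambda_d$.

*Step 1: exceptional equilibria.* With logit shocks, $P$ is the compression of $\operatorname{diag}(kx)$ to $x^\perp$. Its eigenvalues interlace the numbers $kx_i$, and $\sqrt k\,u_i\le kx_i\le C\sqrt k\,u_i$. Thus $\operatorname{tr}P\le k$ and $|P|^2\le Ck$, and the same holds for $Q$. We may also assume

$$|\tau|,\ \|P\|,\ \|Q\|\le k^{1/3},\qquad \det P,\ \det Q,\ D\ge C^{-k},$$
$$\|X\|,\ \|Y\|,\ \|W\|,\ \|Y_0\|,\ \|W_0\|\le C\sqrt k,\qquad\|\tilde W\|\le Ck^{2/3}.\tag{11}$$

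Indeed, (3) and the standard concentration bounds show that violations contribute at most $\exp(-ck^{2/3})$ to the integral in Lemma 2(c). For $\tilde W$, use (10) and Chevet's inequality

$$E\|P^{1/2}W_0Q^{1/2}\|\le(\|P\|\operatorname{tr}Q)^{1/2}+(\|Q\|\operatorname{tr}P)^{1/2}\le 2k^{2/3}.$$

This norm is $k^{1/3}$-Lipschitz in $W_0$. Similarly $|Q^{1/2}g|$ and $|P^{1/2}g'|$ are at most $2\sqrt k$ outside an event of probability $\exp(-ck^{2/3})$. Since $\delta^2n\le Ck^{3/5}$, all these violations are negligible.

*Step 2: good pairs.* Suppose (11) holds and the equilibrium passes. Then

$$\sum\lambda_i\le\|X\|\|Y\||P||Q|\le Ck^2,\qquad\prod\lambda_i\ge(k/C)^d .$$

So $\sum(\lambda_i/k-\log(\lambda_i/k))\le Ck$. Hence at least half the eigenvalues lie in an interval $[k/C,Ck]$.

Take a Schur basis $O$ of $M$ and a QR decomposition $\tilde Y^TO=O'T_2$. Then $T_1=O^T\tilde XO'$ is upper triangular, and

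$$O^TMO=T_1T_2,\qquad T_1-\rho T_2^T=\delta\,O^T\tilde WO' .$$

The last matrix has norm at most $Ck^{7/15}$. Taking the strictly triangular part of a $d\times d$ matrix multiplies its norm by at most $C\log d$ [14]. So the strictly triangular parts of $T_1$ and $T_2$ have norm $o(\sqrt k)$. Whenever $\lambda_i\ge k/C$, their $i$th diagonal entries have modulus $(1+o(1))\sqrt{\lambda_i}$.

Let $j$ be the last index with $\lambda_j\ge k/C$. The leading $j\times j$ block $T_{1,j}$ of $T_1$ then has $\|T_{1,j}^{-1}\|\le C/\sqrt k$. The first $j$ columns $O_{\le j}$ and $O'_{\le j}$ satisfy

$$P^{-1/2}O_{\le j}=XQ^{1/2}O'_{\le j}T_{1,j}^{-1}.$$

Therefore $|P^{-1/2}O_{\le j}|^2\le C\operatorname{tr}Q\le Ck$. Also $|P^{1/2}O|^2=\operatorname{tr}P\le k$.

Let $U_i$ and $V_i$ consist of the two columns of $P^{-1/2}O$ and $P^{1/2}O$ belonging to pair $i$. By Markov's inequality, at least $d/10$ pairs are *good* in the following sense:

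- both eigenvalues lie in $[k/C,Ck]$;
- their logarithms differ by at most $\gamma:=C/k$;
- $|U_i|,|V_i|\le C$.

The diagonal block of $T_1T_2$ for a good pair, normalized to have determinant one, is $I+o(1)$.

*Step 3: making one pair nonreal.* Write the normalized block as $\xi I+eJ+S$, where $J$ is rotation by a right angle and $S$ is symmetric with trace zero. Its eigenvalues are $\xi\pm(\|S\|^2-e^2)^{1/2}$. Hence $\|S\|\le|e|+\gamma$.

Put $h=\min(\delta/\sqrt k,\gamma)$. Draw $\vartheta$ uniformly from $\{-h,0,h\}$. Independently, draw $\ell$ uniformly from the disc of symmetric trace-zero matrices with $\|\ell\|\le3\gamma$. Multiply the block on the left by the rotation $R=e^{\vartheta J}$, and then on both sides by $L=e^{\ell}$. The determinant does not change.

If $|e|\ge h/2$, retain only $\vartheta=0$. Otherwise retain only $\vartheta=\pm h$. In either case the rotated block has components $e',S'$ with $|e'|\ge h/3$ and $\|S'\|\le|e'|+2\gamma$.

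Since $LJL=J$, the second operation preserves $e'$. The new trace-zero symmetric part, as a function of $\ell$, has derivative $2I+o(1)$. Its range therefore contains the disc of radius $5\gamma$ about $S'$. That disc contains one of radius $h/6$ on which $\|S\|<|e'|$, so that the eigenvalues are nonreal.

We can thus choose a set of *successful* draws, all giving nonreal eigenvalues, with probability at least

$$c(h/\gamma)^2\ge c\min(\delta^2k,1).$$

We choose it with equal mass at $\vartheta=h$ and $\vartheta=-h$, so that $\vartheta$ has mean zero given success.

*Step 4: the change in density.* Fix $u,w,\alpha,\beta,g,g'$. The weighted density of $(\tilde X,\tilde Y)$ is proportional to

$$p=|\det X\det Y|\exp\big(-(|Y_0|^2+|W_0|^2)/2\big).$$

Let $Z$ be a set of good pairs, and make independent draws for them. Let $L$ and $R$ now be the resulting block diagonal matrices, equal to the identity outside $Z$. Make the replacement

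$$(\tilde X,\tilde Y)\mapsto(OLRO^T\tilde X,\ OLO^T\tilde Y).\tag{12}$$

Both determinants are unchanged. The increments of $Y$ and $W$ are

$$\Delta Y=\sum_{i\in Z}U_i(L_i-I)V_i^TY,$$
$$\Delta W=\sum_{i\in Z}U_i(L_i-I)V_i^TW+\delta^{-1}\sum_{i\in Z}U_iL_i(R_i-I)V_i^TX .$$

We have $L_i-I=O(1/k)$ and $L_i(R_i-I)=\vartheta_iJ+O(h/k)$. Put $\Xi_i=\delta^{-1}U_iJV_i^TX$. Then (11) gives $\Delta W=\Xi+\sum\vartheta_i\Xi_i$, with

$$\|\Delta Y\|_1,\ \|\Xi\|_1\le C|Z|/\sqrt k,\qquad h|\Xi_i|\le C .$$

The change in $\log p$ is

$$-\langle Y_0,\Delta Y\rangle-\langle W_0,\Delta W\rangle-\tfrac12\big(|\Delta Y|^2+|\Delta W|^2\big).$$

Given success in every pair, the $\vartheta_i$ are independent and centered. So $\langle W_0,\sum\vartheta_i\Xi_i\rangle$ has mean zero, and $E|\sum\vartheta_i\Xi_i|^2\le C|Z|$. The terms involving $\Delta Y$ and $\Xi$ are $O(|Z|)$ by (11). Jensen's inequality now gives

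$$E\big[\,p(\text{new})/p(\text{old});\ \text{all draws succeed}\,\big]\ge\nu^{|Z|},\qquad\nu=c\min(\delta^2k,1).\tag{13}$$

*Step 5: summing over the alterations.* By (5), $d\tilde X\,d\tilde Y$ is proportional to $\mathcal J(T)|\det\tilde Y|^{-d}\,dO\,dT\,d\tilde Y$. For fixed draws, (12) is the bijection

$$(O,T,\tilde Y)\mapsto(O,\ LRTL,\ OLO^T\tilde Y).$$

It preserves $|\det\tilde Y|^{-d}dO\,dT\,d\tilde Y$, since every block of $L$ and $R$ has determinant one. On success it lands in $\mathcal E_Z$ and does not decrease $\mathcal J$, by Lemma 3.

Let $\mathcal A$ be the event that (11) holds and the equilibrium passes. Let $\mathcal A_Z\subset\mathcal A$ require also that all pairs in $Z$ be good. Averaging over the draws and using (13), we get $\nu^{|Z|}\Pr(\mathcal A_Z)\le\Pr(\mathcal E_Z)$ under the weighted law. The $\mathcal E_Z$ are disjoint, so summing over all $Z$ yields

$$(1+\nu)^{d/10}\Pr(\mathcal A)\le1 .$$

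By Lemma 2(c), (3) and $ED\le C(1+\tau^2)$, the expected number of passing equilibria in the remaining case is at most

$$o(1)+C\exp\big(C\delta^2n-c\min(\delta^2n^2,n)\big).$$

This tends to zero, because $n\delta\to\infty$ and $\delta\le Cn^{-1/5}$. ∎

*Remark.* On the face spanned by the supports, the two-population replicator dynamics have eigenvalues $\pm i\sqrt\mu$, where $\mu$ runs over the eigenvalues of the logit test matrix. Proposition 3 therefore holds for those dynamics too.

### 4.3. The Stable Neighborhood

The exponent in Proposition 3 cannot be improved.

**PROPOSITION 4.** *Let the shocks be logit. If $\delta\le n^{-1}(\log n)^{-5}$, then with probability tending to one the game has a unique Nash equilibrium, and it is stable.*

*Proof.* It suffices to show that all equilibria pass. For small $\varepsilon$ every rest point is then a hyperbolic sink, so by the index theorem there is exactly one. Proposition 1 then gives uniqueness.

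By Lemma 2 we need only consider $k>c_1n$ and $s,s'\ge c\sqrt k$. The factor $e^{C\delta^2n}$ is now bounded. At a cost of $o(1)$ in Lemma 2(c) we may assume

$$|\tau|,\ \|P\|,\ \|Q\|\le C\sqrt{\log n},\qquad \Theta:=\operatorname{tr}P^{-1}\operatorname{tr}Q^{-1}\le Cn^2(\log n)^2 .$$

The bounds on $P$ and $Q$ follow from interlacing. Indeed, $k$ independent standard normals satisfy $\max|z_i|\le C\sqrt{\log k}$ and $\sum1/|z_i|\le Ck\log k$ with probability tending to one. We must show that $E[D;\text{fail}]\to0$ uniformly under these assumptions.

*Step 1: a reference law.* Under $\Pr_0$, let $Y$ have density $(\det Y)^2/d!$ relative to the standard Gaussian law, independently of $W_0,g,g'$. Define $W$ by (10) and put $X=\rho Y+\delta W$.

The matrix $\bar Y=-(\rho\alpha a+\delta g')b^T$ has rank at most one and norm at most $C(1+\delta|g'|)$. Two applications of the Cauchy–Schwarz inequality, with formula (16) of the Appendix, give

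$$E[D;\text{fail}]^2\le C\,E_0\big[e^{\langle Y,\bar Y\rangle-|\bar Y|^2/2};\text{fail}\big]\le C\,\Pr\nolimits_0(\text{fail})^{1/2}\Big(E\,e^{|\bar Y|^2}(1+4|\bar Y|^2/d)\Big)^{1/2}.$$

The last factor is bounded. So it is enough to show that $\Pr_0(\text{fail})\to0$.

*Step 2: gaps between singular values.* Write $\tilde Y=O_1\Sigma O_2^T$, with singular values $\sigma_1>\dots>\sigma_d>0$. We claim that

$$\Pr\nolimits_0\big(\sigma_d\le r\ \text{ or }\ \sigma_i-\sigma_{i+1}\le r\text{ for some }i\big)\le Cr^2\Theta .\tag{14}$$

We may assume $r^2\Theta\le1$. The joint density of $(O_1,\sigma,O_2)$ is $\Pi(\sigma)e^{-V}$, where

$$\Pi=\prod_{i<j}(\sigma_i^2-\sigma_j^2),\qquad V=\tfrac12|P^{-1/2}O_1\Sigma O_2^TQ^{-1/2}|^2-2\sum\log\sigma_i+\text{const}.$$

As a function of $\sigma$, $V$ is convex, its Hessian is at most $\Theta+2\sigma_d^{-2}$, and

$$|\nabla V|^2\le2|P^{-1/2}YQ^{-1/2}|^2+8|\tilde Y^{-1}|^2 .$$

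The law of $Y$ is invariant under orthogonal multiplication on either side, and $YY^T$ is Wishart with $d+2$ degrees of freedom. Hence $E_0|Y|^2=d(d+2)$ and $E_0|Y^{-1}|^2=d$. It follows that

$$E_0|\tilde Y^{-1}|^2=\Theta/d,\qquad E_0|\nabla V|^2\le C\Theta .$$

Outside an event of probability $Cr^2\Theta$ we therefore have $\sigma_d>r$ and $|\nabla V|\le1/r$.

The polynomial $\Pi$ is harmonic, since its Laplacian is an antisymmetric polynomial in the $\sigma_i^2$ of lower degree. It vanishes on each wall $\Gamma_i=\{\sigma_i=\sigma_{i+1}\}$ of the ordered region, while $e^{-V}$ vanishes to second order on $\{\sigma_d=0\}$. Green's identity, integrated over $O_1,O_2$, gives

$$\sum_i\int_{\Gamma_i}|\nabla\Pi|\,e^{-V}=\int\Pi\,\nabla^2e^{-V}=E_0\big(|\nabla V|^2-\nabla^2V\big)\le C\Theta .\tag{15}$$

Suppose $\sigma_i-\sigma_{i+1}\le r$. Let $\sigma^*$ be the projection of $\sigma$ on $\Gamma_i$, and write $\sigma_i,\sigma_{i+1}=\bar\sigma\pm t$. The factor $\sigma_i^2-\sigma_{i+1}^2$ of $\Pi$ is linear in $t$. Each other index $j$ contributes

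$$\big((\sigma_j-\bar\sigma)^2-t^2\big)\big((\sigma_j+\bar\sigma)^2-t^2\big),$$

which is largest at $t=0$. Thus $\Pi(\sigma)\le|\sigma-\sigma^*|\,|\nabla\Pi(\sigma^*)|$. If also $\sigma_d>r$ and $|\nabla V(\sigma)|\le1/r$, then $V(\sigma^*)\le V(\sigma)+C$. Integrating in the direction normal to each wall and using (15) proves (14).

*Step 3: the eigenvalues stay real.* Take $r=n^{-1}(\log n)^{-2}$. By (14), with probability tending to one the $2d$ numbers $\pm\sigma_i$ are more than $r$ apart.

Given $Y$, formula (10) shows that each entry of $O_1^T\tilde WO_2$ is normal, with mean and variance $O(\log n)$. So with probability tending to one all its entries are $O(\log n)$. Consider

$$\begin{pmatrix}0&\tilde X/\rho\\ \tilde Y^T&0\end{pmatrix}=\begin{pmatrix}0&\tilde Y\\ \tilde Y^T&0\end{pmatrix}+\frac\delta\rho\begin{pmatrix}0&\tilde W\\0&0\end{pmatrix}.$$

In an orthonormal eigenbasis of the first term on the right, this is $\mathcal D+\mathcal R$. Here $\mathcal D$ is diagonal with entries $\pm\sigma_i$, and the entries of $\mathcal R$ are $O(\delta\log n)$.

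Let $z$ lie on the circle of radius $r/2$ about any $\pm\sigma_i$. Every absolute column sum of $(z-\mathcal D)^{-1}\mathcal R$ is at most

$$C\delta\log n\cdot\frac{\log n}{r}=o(1).$$

Hence no eigenvalue of $\mathcal D+t\mathcal R$ crosses these circles as $t$ goes from 0 to 1. Each circle encloses exactly one eigenvalue. That eigenvalue is nonzero, and it is real by conjugate symmetry. The squares of these eigenvalues are the eigenvalues of $\tilde X\tilde Y^T/\rho$, so the equilibrium passes. ∎

## 5. CONCLUSION

In small games the stability of zero-sum equilibria extends to a substantial set of other games. In large Gaussian games with logit heterogeneity it extends only to a distance of about $1/n$. Beyond that distance, and as long as the payoff correlation stays negative and bounded away from zero, learning supports no equilibrium at all.

The analysis has several limits. A factor of $(\log n)^5$ separates Propositions 3 and 4, and both are proved only for logit shocks. Proposition 4 concerns local stability. Gaussian payoffs are used throughout. Finally, heterogeneity vanishes before the game grows, so we have not determined how much of it would restore stability in a game of a given size.

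## APPENDIX

**LEMMA 4.** *Suppose there are $k$ strategies, and let strategy 0 have the largest payoff $p_0$.*

(a) *For $i\ne0$ and $j\neq i$, we have $h_{ij}\le h_{i0}\le Ce^{-c(p_0-p_i)}$. In particular $\|\Lambda\|\le Ck$.*

(b) *For $k\ge 2$, we have $\det P\ge k^{-Ck}\prod_iu_i$.*

*Proof.* (a) Write

$$h_{ij}=\int\frac fF(z-p_i)\,\frac fF(z-p_j)\prod_lF(z-p_l)\,dz .$$

Log-concavity makes $f/F$ decreasing, so $h_{ij}\le h_{i0}$. Next, $h_{i0}$ is at most the density of $\theta_i-\theta_0$ at $p_0-p_i$. That density is log-concave, and so has exponential tails.

(b) By Prékopa's theorem, $x_i=\Psi_i(p)$ is log-concave in $p_i$. Its logarithmic derivative is therefore at least its value when $p_i$ is raised to $p_0$, which is at least $\int f^2F^{k-2}$. The function $f\circ F^{-1}$ is concave and positive, so $f\ge cF(1-F)$. The integral is thus at least $c/k^2$. By (a),

$$k\,h_{i0}\ge\sum_{j\ne i}h_{ij}=\frac{\partial x_i}{\partial p_i}\ge\frac{c\,x_i}{k^2}.$$

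By the matrix-tree theorem, the adjugate of $\Lambda$ is $t\,\mathbf 1\mathbf 1^T$, where $t$ is the total weight of the spanning trees. In particular $t\ge\prod_{i\ne0}h_{i0}$. Since $\det P=k^ds^2t$ and $x_i\ge u_i/\sqrt k$, the claim follows. ∎

*Proof of Lemma 1.* Fix the supports. The indifference equations are $Aw=v\mathbf 1$ and $B^Tu=-v'\mathbf 1$, where $v=\alpha/s$ and $v'=\beta/s'$. In the bases $(u,U_u)$ and $(w,U_w)$ they fix the first column of $A$ and the first row of $B$. Gaussian conditioning gives (1).

Subtract $\mathbf 1u^TA/s$ from $A$, and subtract $Bw\mathbf 1^T/s'$ from $B$. This leaves the test matrix unchanged, because $\Lambda\mathbf 1=0$. The resulting matrices are $U_uXU_w^T$ and $U_uYU_w^T$, which proves the statement about eigenvalues.

Now apply the Kac–Rice formula [2] to the map

$$(w,v,u,v')\mapsto(Aw-v\mathbf 1,\ B^Tu+v'\mathbf 1).$$

Its absolute Jacobian at a zero is $ss'|\det X\det Y|$, and $ss'\,dv\,dv'=\delta\,d\alpha\,d\tau$. The density of its value at zero is

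$$\frac{\phi(v)^k\phi(v')^k}{\delta}\exp\Big(-\frac{\rho^2\tau^2}2-\frac{\rho\,\alpha\beta}{1+\rho}\Big).$$

Admissibility gives $(\alpha+\kappa)(\beta+\kappa)\ge0$, so $-\alpha\beta\le\kappa^2+\kappa|\tau|$. The exponential is therefore at most $Ce^{-c\tau^2}$.

The conditions on unused strategies involve disjoint sets of cells outside the block. They hold with probability $\Phi(v)^{n-k}\Phi(v')^{n-k}$. There are $\binom nk^2$ choices of supports. The positive part of the sphere has area $2^{-k}\mathcal S_k$, where $\mathcal S_k=2\pi^{k/2}/\Gamma(k/2)$, and the duplication formula gives $\mathcal S_k^2(2\pi)^{-k}d!\le C\sqrt k$. Multiplying these factors yields (2).

For the moment bounds, let $G$ be a standard Gaussian $d\times d$ matrix and let $\bar G$ have rank at most one. Rotate $\bar G$ so that it has a single nonzero row. Then $|\det(G+\bar G)|$ is the volume spanned by the other rows, times the absolute value of a conditionally normal variable with variance one. The volume is distributed as $\prod_{j=2}^d\chi_j$. The conditional mean is $|\bar G|$ times a coordinate of an independent uniform unit vector. Consequently

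$$E\det(G+\bar G)^2=d!\,(1+|\bar G|^2/d),\qquad E\det(G+\bar G)^4\le C(d!)^2d^2(1+|\bar G|)^4 .\tag{16}$$

Apply (16) to $X$ and $Y$ given $g,g'$, and use the Cauchy–Schwarz inequality. In general $|a|,|b|\le\sqrt k$, which gives the bound on $ED^2$. When $s,s'\ge c\sqrt k$ we have $|a|,|b|\le C$, which gives the bound on $ED$. For $k=1$, $D=1$. ∎
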